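# Local and global scores of Gaussian Graphical Models: a sharp threshold and the role of expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A candidate graph for a Gaussian vector can be scored locally, by the total excess error $L$ of its nodewise regressions, or globally, by the KL divergence $D$ from the true distribution to its graphical model. The two scores vanish together. We ask when the first controls the second. For $p$ variables with conditioning $\kappa$, we show that the worst value of $D$ is bounded by an explicit optimal constant when $\kappa L<1$, equals $\frac14\log p+O(1)$ when $\kappa L=1$, and is of order $p$ when $\kappa L>1$. We then prove that a class of graphs of bounded degree satisfies a dimension-free inequality $D\le C(\kappa)L$ for every $\kappa$ if and only if it is hereditarily hyperfinite. The inequality also holds for planar graphs of arbitrary degree. Finally, we construct a well-conditioned distribution on which the GGMselect criterion selects a graph with KL divergence of order $p$, although maximum likelihood on a denser candidate achieves $o(p)$.

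## 1 Introduction

Sparse conditional correlation networks are used as readable summaries of distributions that are seldom exactly sparse. Choosing such a summary requires a measure of what is lost when edges are left out.

In a Gaussian Graphical Model (GGM), the graph is the sparsity pattern of the inverse covariance matrix [2], and two measures are in common use. The local approach of [3] and [4] regresses each variable on its neighbours and adds up the errors. The global approach of [5] and [6] evaluates one likelihood for the whole vector. Lartigue et al. [1] compared the two. They observed that the nodewise criterion of GGMselect [4] rejects graphs with a much better Cross Entropy than the one it selects. They pointed out that each regression leaves the rest of the graph unconstrained, and suggested that the criterion therefore gives a sparse graph credit for the performance of denser ones.

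This raises a question that precedes any sampling issue. *If the nodewise regressions of a graph are nearly as good as the full regressions, does the graph carry a Gaussian distribution close to the true one?* With "exactly" in place of "nearly", the answer is yes, by the Hammersley–Clifford theorem. We have not found the quantitative question treated in the literature.

In this paper, we show that the answer depends on a threshold and on the geometry of the graph. Below the threshold, the local score controls the KL divergence on every graph. Above it, a bounded total error, only $O(1/p)$ per node, is compatible with a KL divergence of order $p$. This happens even with bounded degrees and a condition number arbitrarily close to one. Among classes of bounded degree, we identify exactly those on which a linear control holds at all scales.

Section 2 defines the scores and reviews earlier work. Section 3 states the comparison results. Section 4 describes the extremal model and proves on it the conservativeness observed in [1]. The proofs are gathered in Section 6.

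## 2 Scoring a graph within GGM

### 2.1 The two scores

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $K=\Sigma^{-1}$. Let $G=(V,E)$ be a graph on $V=\{1,\dots,p\}$, with neighbourhoods $N(a)$. We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $\|\cdot\|$ for the Euclidean and spectral norms. Let $\mathcal S_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside $E$. Its orthogonal complement $\mathcal S_G^\perp$ consists of those that vanish on $E$ and on the diagonal.

The **global score** is
$$
D(G,\Sigma):=\min_{Q\in\mathcal S_G,\ Q\succ0}\mathrm{KL}(\Sigma,Q^{-1}),\qquad
\mathrm{KL}(\Sigma,Q^{-1})=\tfrac12\big(\langle\Sigma,Q\rangle-\log\det(\Sigma Q)-p\big).
$$
Up to the entropy of $X$, it is the best True Cross Entropy, in the sense of [1], that $G$ allows. No Gaussian estimate constrained by $G$ does better, whatever the sample size.

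The **local score** is
$$
L(G,\Sigma):=\sum_{a\in V}L_a,\qquad
L_a:=\frac{\operatorname{Var}(X_a\mid X_{N(a)})}{\operatorname{Var}(X_a\mid X_{V\setminus\{a\}})}-1 .
$$
Here $\frac12\log(1+L_a)$ is the mutual information between $X_a$ and its non-neighbours given its neighbours.

Both scores are unchanged when coordinates are rescaled. We call $\Sigma$ *standardised* if $K$ has unit diagonal. In that case, $L+p$ is the population sum of squared nodewise residuals. We call $\Sigma$ *$\kappa$-conditioned* if, after standardisation, the spectrum of $K$ lies in $[1/\kappa,\kappa]$.

**Remark.** Some conditioning is necessary. Take the two edges $\{1,2\}$ and $\{3,4\}$. Let $X_1,X_3$ have correlation $\rho$, and let $X_2,X_4$ be copies of them with small independent noise. As the noise vanishes, $L\to0$ while $D=-\frac12\log(1-\rho^2)$.

### 2.2 Earlier comparisons

The oracle inequality of [4] concerns the nodewise prediction error only. The authors of [7] bound the KL divergence from below by the conditional mutual information of a missing edge, which is the opposite direction to ours. For chains, approximate Markov properties are related to Gibbs distributions in [8]. In [9], the intersection axiom is shown to have no approximate version over all positive distributions. The Remark above is a degeneracy of that kind. The failure studied here is different, since it persists under the strongest conditioning.

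The closest positive results come from approximate tensorisation of entropy, which [10] relates to the efficiency of pseudolikelihood. They bound the KL divergence to a *given* joint distribution by the discrepancies of its one-site conditionals, with a constant depending on that distribution. In our question no joint distribution is given. The difficulty is whether a suitable one exists.

We borrow several ideas. Part of the subcritical bound is the standard estimate for self-concordant functions [11, §4.1]. Our counterexamples are finite versions of the ghost operators of coarse geometry, whose link with property A and norm localisation is established in [12], [13]. The graph notions come from [14], [15], [16], and the weighting argument of Section 6.3 is of the kind used in [17]. The eigenvalue count of Section 6.4 is a small-set expansion estimate in the spirit of [18], [19].

## 3 Bounds on the global score by the local score

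### 3.1 Control on all graphs

In this Section, we make no assumption on the graph. Let $D_p^*(\kappa,t)$ be the supremum of $D(G,\Sigma)$ over all graphs on $p$ vertices and all $\kappa$-conditioned $\Sigma$ with $\kappa L(G,\Sigma)\le t^2$.

**Proposition 1.** *Fix $\kappa>1$ and $t>0$. As $p\to\infty$,*
$$
D_p^*(\kappa,t)=
\begin{cases}
\frac12\big(-t-\log(1-t)\big)-O(1/p)&\text{if }t<1,\\[2pt]
\frac14\log p+O(1)&\text{if }t=1,\\[2pt]
\Theta(p)&\text{if }t>1.
\end{cases}
$$
*For $t<1$, the bound $D_p^*\le\frac12(-t-\log(1-t))$ holds for every $p$. All three lower bounds are achieved on regular graphs whose degree depends only on $\kappa$ and $t$.*

### 3.2 Control at all scales on fragile graphs

The threshold concerns the sum over all $p$ nodes, so it is easily exceeded in high dimension. We therefore look for graphs on which the control survives. Let $\Gamma_\kappa(G)$ be the least constant such that
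$$
D(G,\Sigma)\le\Gamma_\kappa(G)\,L(G,\Sigma)\quad\text{for all $\kappa$-conditioned }\Sigma .
$$
Following [14], call $G$ *$(\varepsilon,w)$-fragile* if there is a random set $W\subset V$ such that $\mathbb P(a\notin W)\le\varepsilon$ for every $a$, and the induced graph $G[W]$ always has treewidth less than $w$.

**Proposition 2.** *Suppose that the edges of $G$ can be oriented with out-degrees at most $\ell\ge1$, and that $G$ is $(\varepsilon,w)$-fragile for $\varepsilon=1/(54\sqrt{\ell\kappa^3})$. Then*
$$
\Gamma_\kappa(G)\le 4\cdot10^4\,\ell^2\kappa^9w .
$$

The bound involves neither $p$ nor the maximum degree, so hubs are allowed. It applies to graphs of bounded treewidth, with $W=V$. Planar graphs have $\ell\le3$ and are $(1/j,3j)$-fragile for every integer $j\ge1$, by the layering technique of [20]. They thus satisfy $\Gamma_\kappa=O(\kappa^{21/2})$. By [21], $\Gamma_\kappa$ is also bounded on every class that excludes a fixed minor.

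### 3.3 Characterisation in bounded degree

We now give a converse. Let $M_\varepsilon(G)$ be the least integer $M$ with the following property: every non-empty $U\subset V$ contains a non-empty set $\Omega$ with $|\Omega|\le M$ and at most $\varepsilon|\Omega|$ edges between $\Omega$ and $U\setminus\Omega$. It is large exactly when $G$ has an induced subgraph in which all sets up to a large size expand.

A class of graphs is *hereditarily hyperfinite* if $M_\varepsilon$ is bounded on it for every $\varepsilon>0$. Equivalently, each induced subgraph $G[U]$ can be cut into pieces of size depending only on $\varepsilon$ by removing at most $\varepsilon|U|$ edges. This is the uniform local amenability of [15], [16].

**Proposition 3.** *Fix $\Delta\ge1$ and consider graphs of maximum degree at most $\Delta$.*

*(a) For every $\kappa>1$, there are $\varepsilon,C>0$ such that $\Gamma_\kappa(G)\le C\,M_\varepsilon(G)$ for all $G$.*

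*(b) For all $\varepsilon,\delta\in(0,1)$, there are $\kappa>1$ and $c,M_0>0$ such that $\Gamma_\kappa(G)\ge c\,M_\varepsilon(G)^{1-\delta}$ whenever $M_\varepsilon(G)\ge M_0$.*

*In particular, $\Gamma_\kappa$ is bounded on a class for every $\kappa$ if and only if the class is hereditarily hyperfinite.*

## 4 A synthetic model built on an expander

In this Section, we describe the distribution behind Proposition 1 and its consequences for model selection.

### 4.1 The model

Fix $\kappa>1$ and $t>0$. Choose an even integer $d$ so large that $\theta:=3/\sqrt d$ satisfies $(1+t)\theta\le\frac12(1-1/\kappa)$. By Friedman's theorem [22], for all large $p$ there is a $d$-regular graph $G_0$ whose normalised adjacency matrix $P=\mathrm{Adj}/d$ has norm at most $\theta$ on $\mathbf 1^\perp$. With $J=\mathbf 1\mathbf 1^T$, set
$$
K=I-\beta P+\frac\gamma p(J-I),\qquad \gamma=\frac t\kappa,\qquad\beta=1+\frac{t-1}\kappa-\frac\gamma p. \tag{1}
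$$
This matrix has unit diagonal and $K\mathbf 1=\mathbf 1/\kappa$. For large $p$, its other eigenvalues lie within $\gamma/p+(1+t)\theta\le1-1/\kappa$ of $1$. Hence $\Sigma=K^{-1}$ is standardised and $\kappa$-conditioned. The entries of $K$ on the non-edges of $G_0$ equal $\gamma/p$, so Lemma 2 below gives
$$
L(G_0,\Sigma)\le\kappa\gamma^2=t^2/\kappa. \tag{2}
$$

These entries hardly matter to any one regression. Deleting them, however, moves the eigenvalue of $\mathbf 1$ to about $(1-t)/\kappa$, which is negative when $t>1$. Positivity cannot then be restored cheaply within $G_0$.

### 4.2 The edges hidden from the local score

For the rest of Section 4, we take $t=2$. Constants may depend on $\kappa$ and $d$. Let $G_k$ be the union of $G_0$ and of $\lceil p/k\rceil$ disjoint cliques, of size at most $k$, that cover $V$.

**Proposition 4.** *For the model (1) and large $p$:*

*(a) $L(G_0,\Sigma)\le4/\kappa$. Moreover, whenever a set $\Omega$ separates two sets $U_1,U_2$ in $G_0$, the conditional mutual information satisfies $I(X_{U_1};X_{U_2}\mid X_\Omega)\le36/d$.*

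*(b) $D(G_k,\Sigma)\le p/k$ for $k\ge1$. Moreover, there is $c>0$ such that, for $dp\le m\le cp^2$,*
$$
\min_{|E(G)|\le m}D(G,\Sigma)=\Theta(p^2/m).
$$

Thus every conditional independence asserted by $G_0$ is nearly true, yet every graph with $O(p)$ edges has a global score of order $p$.

### 4.3 Conservativeness of the GGMselect criterion

Given $n$ independent observations, let $\mathrm{RSS}_a(\Omega)$ be the residual sum of squares of variable $a$ regressed on the variables in $\Omega$. For a graph with degrees $d_a\le n-3$, the criterion of [4, Eqs. (2)–(3)] is, up to a factor $1/n$,
$$
\mathrm{Crit}(G)=\sum_a\mathrm{RSS}_a(N(a))\Big(1+c_0\frac{x_{d_a}}{n_{d_a}}\Big),\qquad n_j:=n-j-1 .
$$
Here $c_0>1$ is a fixed tuning constant, set to $2.5$ in [1] and [4]. The number $x_j\ge0$ solves
$$
\mathbb E\big(\chi^2_{j+1}-x_j\chi^2_{n_j}/n_j\big)_+=\Big[(j+1)\binom{p-1}{j}\Big]^{-1}, \tag{3}
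$$
with independent chi-square variables. This is the EDKhi quantity of [4], written through an expectation.

**Proposition 5.** *Draw $n$ observations from the model (1), with $n/\log p\to\infty$ and $n\le p/2$.*

*(a) Let $\widehat G$ minimise $\mathrm{Crit}$ over any family, possibly data-dependent, of graphs of degree at most $n-3$ that includes $G_0$. For every $\alpha>0$, there is $c>0$ such that, for large $p$,*
$$
\mathbb P\big(D(\widehat G,\Sigma)\ge cp\big)\ge1-\alpha .
$$

*(b) Let $k=\lceil(n/\log p)^{1/4}\rceil$. With probability tending to one, the maximum likelihood estimator $\widehat\Sigma_{G_k}$ constrained by $G_k$ exists and*
$$
\mathrm{KL}(\Sigma,\widehat\Sigma_{G_k})\le Cp\,(\log p/n)^{1/4}=o(p).
$$

The family may include $G_k$, or even every admissible graph. The loss in (a) is therefore due to the criterion, and a wider exploration does not remove it.

## 5 Conclusion

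Nodewise regressions do not check that their coefficients fit together into a positive definite matrix. We measured the cost of this omission. It is bounded on all graphs below the threshold $\kappa L=1$, and can be proportional to the dimension above it. In bounded degree, it is controlled linearly exactly on hereditarily hyperfinite classes. This gives a rigorous reason for the global selection step advocated in [1], although we do not claim that expanders explain the experiments reported there. We have not optimised the powers of $\kappa$ in Proposition 2. A characterisation without a degree bound remains open, notably for chordal graphs with large cliques.

## 6 Proofs of the main results

### 6.1 Preliminary results on the two scores

Throughout, we write $K=A+B$ with $A\in\mathcal S_G$ and $B\in\mathcal S_G^\perp$. We use that $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$.

**Lemma 1.** *$2D(G,\Sigma)$ is the maximum of $\log\det(I+KY)$ over $Y\in\mathcal S_G^\perp$ with $\Sigma+Y\succ0$.*

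*Proof.* This is the duality of [2]. The minimiser $Q_*$ defining $D$ satisfies $Y_*:=Q_*^{-1}-\Sigma\in\mathcal S_G^\perp$. Every admissible $Y$ has $\langle Y,Q_*\rangle=0$, so
$$
D-\tfrac12\log\det(I+KY)=\mathrm{KL}(\Sigma+Y,Q_*^{-1})\ge0,
$$
with equality at $Y_*$. ∎

**Lemma 2.** *We have*
$$
L_a=K_{aa}^{-1}\min_v\,(K_{\cdot a}-v)^T\Sigma(K_{\cdot a}-v), \tag{4}
$$
*where $v$ is supported on $N(a)\cup\{a\}$ and $v_a=K_{aa}$. Consequently $L\le\|B\|_F^2/\lambda_{\min}(K)^2$. If $\Sigma$ is standardised and $\kappa$-conditioned, then $\kappa^{-1}\|B\|_F^2\le L\le\kappa\|B\|_F^2$.*

*Proof.* The quadratic form in (4) equals $v^T\Sigma v-K_{aa}$, and the minimum of $v^T\Sigma v$ is $K_{aa}^2\operatorname{Var}(X_a\mid X_{N(a)})$. Since $\operatorname{Var}(X_a\mid X_{V\setminus\{a\}})=1/K_{aa}$, this gives (4). The upper bounds follow by taking $v=A_{\cdot a}$. For the lower bound, note that $\|K_{\cdot a}-v\|\ge\|B_{\cdot a}\|$ for every admissible $v$. ∎

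**Lemma 3.** *Let $G[U]$ have maximum degree at most $q-1$. Let $T$ be the 0–1 matrix with $T_{ab}=1$ exactly when $a,b\in U$ are equal or adjacent. If $\|K\|\le\mu$ and $\langle K,T\rangle\le-h|U|$ with $0<h\le\mu$, then*
$$
D(G,\Sigma)\ge\frac{h^2|U|}{8q\mu^2}.
$$

*Proof.* We have $\|T\|\le q$ and $\|T\|_F^2\le q|U|$. Set $s=h/(2q\mu^2)$ and $Y=s(\mathbf 1_U\mathbf 1_U^T-T)\in\mathcal S_G^\perp$. Since $\|sK^{1/2}TK^{1/2}\|\le\frac12$, we get $\Sigma+Y\succeq\Sigma-sT\succ0$. By Lemma 1,
$$
2D\ge\log\det(I-sKT)\ge sh|U|-s^2\mu^2q|U|=\frac{h^2|U|}{4q\mu^2}.\qquad∎
$$

### 6.2 The threshold

*Proof of Proposition 1.* **Upper bounds.** Standardise $\Sigma$. Let $Y$ be optimal in Lemma 1 and set $Z=K^{1/2}YK^{1/2}$, with eigenvalues $z_i>-1$. Let $v^a$ attain the minimum in (4). The vectors $v^a$ and $Y_{\cdot a}$ have disjoint supports, so Cauchy–Schwarz gives
$$
\operatorname{tr}Z=\sum_a(K_{\cdot a}-v^a)^TY_{\cdot a}\le\sqrt L\,\|K^{1/2}Y\|_F=\sqrt L\,\|Z\Sigma^{1/2}\|_F\le t\|Z\|_F .
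$$
With $\omega(z)=z-\log(1+z)$, it follows that
$$
2D\le t\|Z\|_F-\sum_i\omega(z_i). \tag{5}
$$
The ratio $\omega(z)/z^2=\int_0^1u(1+uz)^{-1}du$ decreases on $(-1,\infty)$. Hence the sum of $\omega$ over any collection of numbers greater than $-1$ is at least $\omega$ of their Euclidean norm.

If $t<1$, this yields
$$
2D\le\sup_{r\ge0}\big(t\,r-\omega(r)\big)=-t-\log(1-t).
$$

If $t=1$, write $Z=Z_+-Z_-$ for the positive and negative parts, and $r_\pm=\|Z_\pm\|_F$. Since $\omega(z)\ge z^2/2$ for $z\le0$, (5) gives
$$
2D\le\log(1+r_+)+r_--r_-^2/2 .
$$
Also $\langle\Sigma,Z\rangle=\operatorname{tr}Y=0$, so $r_+\le\operatorname{tr}Z_+\le\kappa^2\operatorname{tr}Z_-\le\kappa^2\sqrt p\,r_-$. Therefore
$$
2D\le\log(\kappa^2\sqrt p)+2r_--r_-^2/2\le\tfrac12\log p+2\log\kappa+2 .
$$

For any $t$, the choice $Q=\operatorname{diag}(\Sigma)^{-1}$ gives $2D\le\sum_a\log\Sigma_{aa}+\log\det K\le p\log\kappa$, because $\det K\le1$ by Hadamard's inequality.

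**Lower bounds.** The model (1) is admissible by (2). For $r\ge0$, take
$$
Y=\frac{\kappa r}{p-d-1}\,(J-I-dP)\in\mathcal S_{G_0}^\perp,\qquad Z=K^{1/2}YK^{1/2}.
$$
Then $Z\mathbf 1=r\mathbf 1$ and $\operatorname{tr}Z=\langle K,Y\rangle=t\,r$. The other eigenvalues of $Z$ thus sum to $(t-1)r$. For $p\ge2(d+1)$, they have modulus at most $C_1r/p$, where $C_1=2\kappa^2(d+1)$. For $r\le p/(2C_1)$, Lemma 1 gives
$$
2D(G_0,\Sigma)\ge\log(1+r)+(t-1)r-C_1^2r^2/p .
$$
Choose $r=t/(1-t)$ if $t<1$, $r=\sqrt p$ if $t=1$, and $r=(t-1)p/(2C_1^2)$ if $t>1$. The first two choices are allowed for large $p$, and the last because $C_1\ge d\ge t$. They give the three lower bounds. ∎

### 6.3 Upper bounds on fragile graphs

The proof restores the positivity of $A$ by increasing few diagonal entries. The next lemma locates them.

**Lemma 4.** *Let $G$ have treewidth less than $w$, and let $F\in\mathcal S_G$ have at most $\nu$ negative eigenvalues. Then deleting at most $\nu w$ rows and the same columns makes $F$ positive semi-definite.*

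*Proof.* Fix a tree decomposition with bags of size at most $w$. Call a connected vertex set *bad* if it supports a vector $f$ with $f^TFf<0$. The bags meeting a bad set form a subtree. If two such subtrees are disjoint, the two sets are disjoint and non-adjacent, so their vectors are $F$-orthogonal. Hence at most $\nu$ of these subtrees are pairwise disjoint.

Root the tree. Pick a subtree whose top node is deepest, mark that node, and discard all subtrees containing it. This discards every subtree that meets the chosen one. Repeating, we mark at most $\nu$ nodes, and their bags meet every bad set. After deleting these bags, no connected component is bad. ∎

*Proof of Proposition 2.* Standardise $\Sigma$ and set $\sigma=3\sqrt{\ell\kappa}$. We first note that, for symmetric $F$,
$$
|F_{ab}|\le|A_{ab}|\ \text{ for all }a,b\quad\Longrightarrow\quad\|F\|\le\sigma. \tag{6}
$$
Indeed, $\sum_aA_{ab}^2\le(K^2)_{bb}\le\kappa$. Summing over oriented edges,
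$$
|f^TFf|\le\|f\|^2+2\Big(\sum_{a\to b}f_a^2\Big)^{1/2}\Big(\sum_{a\to b}A_{ab}^2f_b^2\Big)^{1/2}\le(1+2\sqrt{\ell\kappa})\|f\|^2 .
$$

Let $\nu$ be the number of eigenvalues of $A$ below $1/(2\kappa)$. On the span of their eigenvectors, $f^TBf\ge\|f\|^2/(2\kappa)$. By the min–max principle, $\nu\le4\kappa^2\|B\|_F^2$.

Let $W$ be the random set given by fragility. By interlacing, the principal submatrix of $A-I/(2\kappa)$ on $W$ has at most $\nu$ negative eigenvalues. Lemma 4 provides $U\subset W$, with $|U|\le\nu w$, such that $A\succeq I/(2\kappa)$ on $W\setminus U$. Let $f=f_1+f_2$, with $f_1$ supported on $W\setminus U$ and $f_2$ on $U$. By (6),
$$
f^TAf\ge\frac{\|f_1\|^2}{2\kappa}-2\sigma\|f_1\|\|f_2\|-\sigma\|f_2\|^2\ge\frac{\|f\|^2}{4\kappa}-\tau\|f_2\|^2,
$$
where $\tau:=5\kappa\sigma^2=45\ell\kappa^2$. With $I_W$ and $I_U$ the coordinate projections, this reads $I_WAI_W+\tau I_U\succeq I_W/(4\kappa)$.

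We now average over $W$. The entries of $A-\mathbb E[I_WAI_W]$ have modulus at most $2\varepsilon|A_{ab}|$. By (6), its norm is at most $2\varepsilon\sigma=1/(9\kappa)$. Therefore
$$
Q:=A+\tau\,\mathbb E[I_U]\succeq\Big(\frac{1-\varepsilon}{4\kappa}-\frac1{9\kappa}\Big)I\succeq\frac I{8\kappa},\qquad Q\in\mathcal S_G .
$$
The matrix $B$ has zero diagonal and $\|\mathbb E[I_U]\|_F^2\le\mathbb E|U|\le\nu w$. With Lemma 2, we get
$$
\|Q-K\|_F^2\le(1+4\kappa^2\tau^2w)\|B\|_F^2\le(1+8100\,\ell^2\kappa^6w)\,\kappa L .
$$
Finally, we bound the KL divergence by its symmetrised version:
$$
2D\le\operatorname{tr}\big[(Q-K)\Sigma(Q-K)Q^{-1}\big]\le8\kappa^2\|Q-K\|_F^2 .
$$
The last two displays give the result. ∎

*Proof of Proposition 3(a).* Set
$$
\varepsilon_0=\frac1{54\sqrt{\Delta\kappa^3}},\qquad\rho=\frac{3\Delta}{\varepsilon_0},\qquad j=\Big\lceil\frac3{\varepsilon_0}\Big\rceil,\qquad\varepsilon=\frac{\varepsilon_0}{3\rho^j},\qquad M=M_\varepsilon(G).
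$$
By Proposition 2 with $\ell=\Delta$, it suffices to show that $G$ is $(\varepsilon_0,M)$-fragile. By the minimax theorem and continuity, it is enough to treat each positive probability vector $\pi$ on $V$ separately. We must delete a set of $\pi$-mass at most $\varepsilon_0$ and leave components of size at most $M$.

Give vertex $a$ the level $\lfloor\log_\rho\pi_a\rfloor$. First, delete each vertex $a$ that has a neighbour $b$ at least two levels higher. Since then $\pi_a\le\pi_b/\rho$, this costs at most $\Delta/\rho=\varepsilon_0/3$.

Second, delete the lightest residue class of levels modulo $j$, at a cost of at most $\varepsilon_0/3$. The remaining vertices fall into bands of $j-1$ consecutive levels, with no edge between different bands.

Third, in each band $U$, repeatedly peel off a set $\Omega$ given by the definition of $M_\varepsilon$. This partitions $U$ into pieces of size at most $M$, with at most $\varepsilon|U|$ edges between pieces. Delete one end of each such edge. Weights within a band differ by a factor of at most $\rho^j$, so this costs at most $\varepsilon\rho^j\pi(U)=\varepsilon_0\pi(U)/3$. The total cost is at most $\varepsilon_0$. ∎

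### 6.4 Lower bounds from expanding subgraphs

*Proof of Proposition 3(b).* Let $M=M_\varepsilon(G)-1$, and choose $M_0$ so that $M^{1-\delta}\ge12(\Delta+1)$. There is a non-empty $U\subset V$ in which every set $\Omega$ of size at most $M$ sends at least $\varepsilon|\Omega|$ edges to $U\setminus\Omega$. Let $\Lambda$ be the Laplacian of $G[U]$. Set $g=\varepsilon^2/(2\Delta)$ and $\eta=\delta g/2$.

We first show that $\Lambda$ has few small eigenvalues. Let $f\ge0$ be supported on at most $M$ vertices of $U$. Integrating the expansion bound over the level sets of $f^2$ and applying Cauchy–Schwarz,
$$
\varepsilon\|f\|^2\le\sum_{\{a,b\}\in E(G[U])}|f_a^2-f_b^2|\le(f^T\Lambda f)^{1/2}(2\Delta\|f\|^2)^{1/2}.
$$
Hence $f^T\Lambda f\ge g\|f\|^2$. For a probability vector $u$ on $U$, we apply this to $f=(u-1/M)_+$ and obtain
$$
u^T\Lambda u\ge f^T\Lambda f\ge g\big(\|u\|^2-2/M\big).
$$
For $a\in U$, the probability vectors $u_s=e^{-s\Lambda}\mathbf 1_{\{a\}}$ satisfy $\frac d{ds}\|u_s\|^2=-2u_s^T\Lambda u_s$. Therefore $\|u_s\|^2\le2/M+e^{-2gs}$. Taking $s=(\log M)/(2g)$ and summing over $a$ gives $\operatorname{tr}e^{-2s\Lambda}\le3|U|/M$. The number $\nu$ of eigenvalues of $\Lambda$ below $2\eta$ thus satisfies
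$$
\nu\le e^{4s\eta}\cdot3|U|/M=3|U|M^{\delta-1}. \tag{7}
$$

Let $R=(2\eta I-\Lambda)_+$, the positive part in the spectral sense. It has rank $\nu$ and norm $2\eta$. Define $K$ as the direct sum of $\Lambda-\eta I+R$ on $U$ and the identity on $V\setminus U$. The spectrum and the diagonal entries of $K$ lie in $[\eta,2\Delta]$. Hence $\Sigma=K^{-1}$ is $\kappa$-conditioned for $\kappa=2\Delta/\eta$.

Only $R$ has entries outside the graph. By Lemma 2 and (7),
$$
L\le\|R\|_F^2/\eta^2\le4\nu\le12|U|M^{\delta-1}.
$$
With $T$ as in Lemma 3, we have $\langle\Lambda,T\rangle=\mathbf 1_U^T\Lambda\mathbf 1_U=0$. By (7) and the choice of $M_0$,
$$
\langle K,T\rangle\le-\eta|U|+2\eta\nu(\Delta+1)\le-\eta|U|/2 .
$$
Lemma 3, with $h=\eta/2$, $\mu=2\Delta$ and $q=\Delta+1$, gives $D\ge|U|/(32(\Delta+1)\kappa^2)$. We conclude that
$$
\Gamma_\kappa(G)\ge\frac{M^{1-\delta}}{384(\Delta+1)\kappa^2}.\qquad∎
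$$

### 6.5 Bounds for the expander model

Here $t=2$, $\gamma=2/\kappa$ and $\beta=1+1/\kappa-\gamma/p$.

*Proof of Proposition 4.* (a) The first claim is (2). For the second, enlarge $U_1,U_2$ to a partition of $V\setminus\Omega$ with no edge between the parts. This can only increase the mutual information. We have
$$
0=\mathbf 1_{U_1}^TP\mathbf 1_{U_2}\ge|U_1||U_2|/p-\theta\sqrt{|U_1||U_2|},
$$
so $\sqrt{|U_1||U_2|}\le\theta p$. All entries of the block $K_{U_1U_2}$ equal $\gamma/p$, so it has rank one and norm at most $\gamma\theta$. The mutual information is therefore $-\frac12\log(1-\rho^2)$, where
$$
\rho=\big\|K_{U_1U_1}^{-1/2}K_{U_1U_2}K_{U_2U_2}^{-1/2}\big\|\le\kappa\gamma\theta=6/\sqrt d\le\tfrac13 .
$$
It is thus at most $\rho^2\le36/d$.

(b) Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each added clique. Then $\Pi\succeq J/p$. The matrix $Q=K+\gamma(\Pi-J/p)$ lies in $\mathcal S_{G_k}$ and satisfies $Q\succeq K$. Hence
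$$
2D(G_k,\Sigma)\le\langle\Sigma,Q-K\rangle\le\kappa\gamma(\lceil p/k\rceil-1)\le2p/k .
$$
For $k=\lfloor m/p\rfloor$, the graph $G_k$ has at most $m$ edges, which proves the upper bound.

For the lower bound, set $\xi=1/(24\kappa)$. We claim that there is $c_1>0$ such that, for large $p$ and $1\le q\le\xi p$,
$$
G\text{ has at most $\xi p$ vertices of degree above }q\quad\Longrightarrow\quad D(G,\Sigma)\ge c_1p/q. \tag{8}
$$
Let $U$ be the set of vertices of degree at most $q$ in $G$. Let $T$ be the matrix of Lemma 3 for $U$ and the graph $G\cup G_0$. Since $\mathbf 1_U^TP\mathbf 1_U\ge(1-2\xi)p$ and $\beta,\gamma\le2$,
$$
\langle K,T\rangle\le p-\beta(1-2\xi)p+\gamma(q+d)\le\Big(6\xi-\frac1\kappa\Big)p+2d+2\le-\frac p{2\kappa}.
$$
Lemma 3 gives $D(G,\Sigma)\ge D(G\cup G_0,\Sigma)\ge|U|/(32\kappa^4(q+d+1))$, which proves (8). A graph with at most $m$ edges satisfies the hypothesis of (8) with $q=2m/(\xi p)$, and $q\le\xi p$ when $m\le\xi^2p^2/2$. ∎

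*Proof of Proposition 5.* (a) By (8), it is enough to show that most vertices of $\widehat G$ have bounded degree.

We start with two estimates on the penalty. For $j\ge1$, Jensen's inequality bounds the left side of (3) from below by $\mathbb E(\chi_2^2-x_j)_+=2e^{-x_j/2}$. For $j=d$, the inequality $y_+\le4e^{y/4}$ bounds it from above by $4\cdot2^{(d+1)/2}(1+x_d/(2n_d))^{-n_d/2}$. As $\log p=o(n)$, these give
$$
x_j\ge2\log\binom{p-1}j,\qquad x_d=O(\log p). \tag{9}
$$
For the graph $G_0$, the variable $\mathrm{RSS}_a(N(a))$ has the law of $(1+L_a)\chi^2_{n-d}$. By (2), (9) and $n\le p$,
$$
\mathbb E\,\mathrm{Crit}(G_0)=\big(p+L(G_0,\Sigma)\big)(n-d)\Big(1+c_0\frac{x_d}{n_d}\Big)\le np+O(p\log p). \tag{10}
$$

Next, write column $a$ of the data as $f_a+e_a$, where $f_a$ is a linear combination of the other columns and $e_a\sim\mathcal N(0,I_n)$ is independent of them. Condition on the other columns. For each $\Omega\subset V\setminus\{a\}$ of size $j\le n-3$, choose a subspace of dimension $j+1$ containing $f_a$ and the columns in $\Omega$. Let $F_\Omega$ and $R_\Omega$ be the squared norms of the projections of $e_a$ onto this subspace and its complement. They are independent, with laws $\chi^2_{j+1}$ and $\chi^2_{n_j}$, and $\mathrm{RSS}_a(\Omega)\ge R_\Omega$. By (3),
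$$
\Xi_a:=\sum_\Omega\big(F_\Omega-x_{|\Omega|}R_\Omega/n_{|\Omega|}\big)_+\quad\text{satisfies}\quad\mathbb E\,\Xi_a\le1+\log n .
$$
For every $\Omega$ of size $j$, we have $R_\Omega(1+x_j/n_j)\ge\|e_a\|^2-\Xi_a$. Set $u_j=x_j/(n_j+x_j)\in[0,1]$ and multiply by $1+(c_0-1)u_j$. This yields
$$
\mathrm{RSS}_a(\Omega)\Big(1+c_0\frac{x_j}{n_j}\Big)\ge\|e_a\|^2+(c_0-1)u_j\|e_a\|^2-c_0\Xi_a .
$$
We sum this over the neighbourhoods of $\widehat G$, whose degrees we denote by $\hat d_a$. Using $\mathrm{Crit}(\widehat G)\le\mathrm{Crit}(G_0)$ and (10), we obtain
$$
\mathbb E\sum_au_{\hat d_a}\|e_a\|^2=O(p\log p). \tag{11}
$$

Fix an integer $q\ge1$. For large $p$ and $q<j\le n-3$, (9) and $n\le p/2$ give $x_j\ge q\log p$, hence $u_j\ge q\log p/(2n)$. With probability at least $1-pe^{-n/16}=1-o(1)$, all the $\|e_a\|^2$ are at least $n/2$. On this event, each vertex of degree above $q$ contributes at least $(q\log p)/4$ to the sum in (11). By Markov's inequality, the probability that there are more than $\xi p$ such vertices is at most $C/q+o(1)$, with $C$ independent of $q$. We choose $q>2C/\alpha$ and apply (8).

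(b) Let $S$ be the empirical covariance matrix. By Bernstein's inequality and a union bound, $\max_{a,b}|S_{ab}-\Sigma_{ab}|\le C\sqrt{\log p/n}$ with probability tending to one. Every positive semi-definite $Q\in\mathcal S_{G_k}$ satisfies
$$
\sum_{a,b}|Q_{ab}|\le(d+k)\operatorname{tr}Q\le(d+k)\kappa\langle\Sigma,Q\rangle .
$$
On the above event, it follows that $|\langle S-\Sigma,Q\rangle|\le\zeta\langle\Sigma,Q\rangle$ for all such $Q$, where $\zeta=O(k\sqrt{\log p/n})=O(1/k)$.

For large $p$ we have $\zeta<1$, so the negative log-likelihood is coercive and has a minimiser $\widehat Q$. Let $Q_*$ attain $D(G_k,\Sigma)$. Optimality under scaling gives $\langle S,\widehat Q\rangle=\langle\Sigma,Q_*\rangle=p$. Comparing the likelihoods of $\widehat Q$ and $Q_*$,
$$
2\,\mathrm{KL}(\Sigma,\widehat Q^{-1})\le2D(G_k,\Sigma)+\langle\Sigma-S,\widehat Q-Q_*\rangle\le\frac{2p}k+\frac{\zeta p}{1-\zeta}+\zeta p=O(p/k).\qquad∎
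$$
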